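\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\EZ}{\mathrm{EZ}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\SZ}{\mathrm{SZ}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\smax}{smax}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}

\begin{document}

\title{Near-Tight First- and Zeroth-order Complexity of Weakly Convex Optimization from Polylogarithmic Dimension Onward}
\author{Claude}
\date{Autonomous unpublished manuscript}
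\maketitle

\begin{abstract}
We study how many queries are needed to find an $\epsilon$-stationary point of the Moreau envelope of an $L$-Lipschitz, $\rho$-weakly convex function on $\R^d$ with initial gap $\Delta$. Put $K=\rho\Delta/\epsilon^2$ and $N=L^2/\epsilon^2$. Suppose that $K\ge C$, $N\ge C\log^6K$ and $d\ge C\log^2(dKN)$ for an absolute constant $C$. We prove that, up to logarithmic factors, the randomized complexity is $dK\min\{d,N\}$ with exact function values and $K\min\{d,N\}$ with exact subgradients. For $d\ge N$, this raises the known lower bound for noiseless function values from $d\epsilon^{-2}$ to nearly $d\epsilon^{-4}$. When the function is a weakly convex mean of Lipschitz samples, the corresponding stochastic complexities are $\Theta(dKN)$ and $\Theta(KN)$ under the same conditions. All four lower bounds hold for functions that become convex after adding a quadratic in only $O(\log^2(dKN))$ known coordinates.
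\end{abstract}

{\small\textbf{\textit{Keywords---}} Weakly convex, zeroth-order methods, oracle complexity, Moreau envelope.}

\section{Introduction}

Weakly convex functions are the standard class on which nonsmooth nonconvex methods have finite-time guarantees. Consider an $L$-Lipschitz, $\rho$-weakly convex loss with initial gap $\Delta$, and write
\begin{equation}\label{eq:par}
K=\frac{\rho\Delta}{\epsilon^2},\qquad N=\frac{L^2}{\epsilon^2},\qquad \Lambda=\log(dKN),\qquad N_*=\min\{N,d/\Lambda\}.
\end{equation}
The stochastic subgradient method makes the gradient of the Moreau envelope smaller than $\epsilon$ in $O(KN)$ steps \cite{DD}. This count can be read as $K$ proximal steps, each a convex problem of cost $N$ \cite{DG}.

Nazari, Tarzanagh and Michailidis \cite{NTM} brought two further ingredients to this setting. The first is a metric learned from past subgradients, together with a known diagonal matrix $Q$ that records where the nonconvexity lies. The second is the use of function values alone. They state rates $d/\sqrt T$ and $d^2/\sqrt T$ for the squared envelope gradient after $T$ steps of their first- and zeroth-order methods, \textsc{Fema} and \textsc{Zema}. Their work raises a basic question: how much can any method gain by learning the geometry of the problem? A run that is much longer than the dimension revisits the same coordinates many times. It might learn them once and make the later proximal steps cheap, especially when $Q$ shows that most coordinates are convex.

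The known lower bounds of order $\epsilon^{-4}$ do not answer this question, because they use new coordinates for every step. Those of Arjevani et al.\ \cite{Arj} for stochastic gradients, and of Li and Pan \cite{LP} for exact subgradients, need a dimension polynomial in $1/\epsilon$. In \cite{LP} the dimension exceeds the number of queries, whereas the rates of \cite{NTM} are informative only when $T$ is much larger than $d$. For smooth functions, lower bounds of order $\epsilon^{-2}$ were recently obtained in fixed dimension \cite{Fix1,Fix2}. These account for the factor $K$ alone.

Less is known about function values. Xia and Yuan \cite{XY} proved the lower bound $\Omega(dN\min\{K,N\})$ for stochastic values when $d$ exceeds $\min\{K,N\}$ by a logarithmic factor. A related bound for queries confined to a ball is in \cite{Ball}. For exact values, the bound of \cite{XY} is $\Omega(d\min\{K,N\})$, of order $d\epsilon^{-2}$, while smoothing methods use $d\epsilon^{-4}$ values. For convex functions, nearly tight exact-value lower bounds appeared only recently \cite{Ker,ZZ}.

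\begin{table}[t]
\centering
\resizebox{\columnwidth}{!}{
\begin{tabular}{|l|c|c|c|c|}
\hline
Oracle & Earlier lower bound & Its dimension & Theorem~\ref{thm:lower} (lower) & Theorem~\ref{thm:upper} (upper)\\ \hline
Exact first-order & $KN$ \cite{LP} & $d\gtrsim KN$ & $KN_*$ & $K\min\{N,d\log N\}$\\ \hline
Exact zeroth-order & $d\min\{K,N\}$ \cite{XY} & $d\gtrsim\min\{K,N\}$ & $dKN_*/\log N_*$ & $dK\min\{N,d\log N\}$\\ \hline
Stochastic first-order & $KN$ \cite{Arj,LP} & $d\ge\mathrm{poly}(1/\epsilon)$ & $KN$ & $KN$\\ \hline
Stochastic zeroth-order & $dN\min\{K,N\}$ \cite{XY} & $d\gtrsim\min\{K,N\}$ & $dKN$ & $dKN$\\ \hline
\end{tabular}}
\caption{Query complexity, up to absolute constants, in the notation \eqref{eq:par}. The new lower bounds assume $K\ge C$, $N\ge C\log^6K$ and $d\ge C\Lambda^2$.}\label{tab:1}
\end{table}

\paragraph{Contributions.}
Under the conditions in Table~\ref{tab:1}, we show that the costs of the $K$ proximal steps add up, apart from logarithmic factors. The lower bounds apply to all randomized algorithms, with unrestricted queries and outputs.
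\begin{itemize}
\item[(i)] \textit{Exact function values.} The complexity is $dK\min\{d,N\}$ up to logarithmic factors. For $d\ge N$, noiseless values therefore save at most logarithmic factors over stochastic ones. For $d\le N$, each proximal step costs about $d^2$ values.
\item[(ii)] \textit{Exact subgradients.} The complexity is $K\min\{d,N\}$ up to logarithmic factors. It is $\Theta(KN)$ as soon as $d\ge N\Lambda$.
\item[(iii)] \textit{Stochastic oracles.} When the samples are Lipschitz and only their mean is assumed weakly convex, as in \cite{NTM}, the complexities are $\Theta(KN)$ and $\Theta(dKN)$. Samples may be reused freely. The hard means are smooth, so within the stated range this answers the question of \cite{XY} whether linear dependence on $\Delta$ is necessary.
\item[(iv)] \textit{Few nonconvex coordinates.} The same bounds hold for $(\rho,Q)$-weakly convex functions, for every known diagonal $0\preceq Q\preceq I$ with at least $C\Lambda^2$ entries equal to one.
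\end{itemize}
The upper bounds combine known techniques. The new part is a construction that places about $K$ independent convex problems on the same coordinates and forces every algorithm to solve them in order.

\paragraph{Outline.}
Section~\ref{sec:prelim} defines the model and collects standard tools. Section~\ref{sec:upper} gives the algorithms, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:concl} concludes. Two routine estimates are proved in the appendix.

\section{Mathematical preliminaries and notations}\label{sec:prelim}

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $\BB(x,r)$ is a closed ball, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. A function is $C$-smooth if its gradient is $C$-Lipschitz.

\subsection{Weak convexity, Moreau envelope and oracles}

\begin{defn}[weak convexity \cite{NTM}]
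A function $f$ is $(\rho,Q)$-weakly convex if $f(x)+\frac\rho2\|Q^{1/2}x\|^2$ is convex. It is $\rho$-weakly convex if this holds with $Q=I$.
\end{defn}

We allow $Q$ to be singular. For finite weakly convex functions the Fr\'echet and Clarke subdifferentials agree, and we write $\partial f$ for both. We minimize $\psi=f+h$ under the following assumption.

\begin{assum}\label{as:1}
The function $f\colon\R^d\to\R$ is $L$-Lipschitz and $(\rho,Q)$-weakly convex for a known diagonal $0\preceq Q\preceq I$. The function $h$ is known, closed, proper and convex. A known point $x_0$ satisfies $\psi(x_0)-\inf\psi\le\Delta$.
\end{assum}

The Moreau envelope is $\psi_{1/(2\rho)}(x)=\min_u\{\psi(u)+\rho\|u-x\|^2\}$. The function being minimized is $\rho$-strongly convex. Its minimizer $\bar x$ satisfies $\nabla\psi_{1/(2\rho)}(x)=2\rho(x-\bar x)\in\partial\psi(\bar x)$ \cite{DD}. We call $x$ \emph{$\epsilon$-stationary} if $\|\nabla\psi_{1/(2\rho)}(x)\|\le\epsilon$. This implies that
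\begin{equation}\label{eq:near}
\|x-\bar x\|\le\epsilon/\rho\quad\text{and}\quad\dist(0,\partial\psi(\bar x))\le\epsilon\qquad\text{for some }\bar x.
\end{equation}

At a query $x$, the exact zeroth-order oracle $\EZ$ returns $f(x)$. The exact first-order oracle $\EF$ also returns a subgradient. The stochastic oracles need a second assumption.

\begin{assum}\label{as:2}
We have $f=\EE F(\cdot,\xi)$, where every $F(\cdot,\xi)$ is $L$-Lipschitz. A measurable map $G$ satisfies $\|G(x,\xi)\|\le L$ and $\EE G(x,\xi)\in\partial f(x)$.
\end{assum}

Let $\xi^1,\xi^2,\dots$ be independent samples. Given $x$ and a label $\iota$, the oracle $\SZ$ returns $F(x,\xi^\iota)$, and $\SF$ also returns $G(x,\xi^\iota)$. Labels may be reused.

\begin{defn}[query complexity]
For an oracle $\mathrm O$, let $T_{\mathrm O}$ be the least $T$ such that some randomized algorithm, making at most $T$ queries, outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance.
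\end{defn}

Algorithms are measurable and know all the parameters. Computation between queries is free.

\subsection{Review of standard tools}

\begin{lem}\label{lem:tools}
The following hold.
\begin{itemize}
\item[\textnormal{(i)}] \textnormal{\cite{DD}} Under Assumption~\ref{as:1}, run $T$ steps of the proximal stochastic subgradient method with stepsize $\alpha\le1/(2\rho)$ and unbiased subgradients of second moment at most $\sigma^2$. A uniformly chosen iterate $x$ satisfies $\EE\|\nabla\psi_{1/(2\rho)}(x)\|^2\le C(\Delta/(\alpha T)+\rho\alpha\sigma^2)$.
\item[\textnormal{(ii)}] \textnormal{\cite{Sha,KS}} Let $f_\mu(x)$ be the average of $f$ over $\BB(x,\mu)$, and let $u$ be uniform on the unit sphere. Under Assumption~\ref{as:2}, the vector $\frac d{2\mu}[F(x+\mu u,\xi)-F(x-\mu u,\xi)]u$ has mean $\nabla f_\mu(x)$ and second moment at most $CdL^2$.
\item[\textnormal{(iii)}] \textnormal{\cite{Gru}} A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
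\item[\textnormal{(iv)}] \textnormal{\cite{BL}} Let $\gamma$ be a Gaussian vector with identity covariance on an affine subspace, conditioned on a convex set of positive probability. Then $\PP(\dotp{\gamma-\EE\gamma,u}\ge t)\le e^{-t^2/(2\|u\|^2)}$ for $t>0$.
\item[\textnormal{(v)}] Suppose that $r$ linear measurements of $a\sim\cN(0,I)$ are chosen adaptively, and let $P$ project onto the span of the measurement vectors. Given the outcomes, $Pa$ is determined and $(I-P)a\sim\cN(0,I-P)$. Moreover, $\EE e^{\|Pa\|^2/4}\le2^{r/2}$.
\end{itemize}
\end{lem}

Part (iv) holds because the Brascamp--Lieb inequality bounds the covariance of every exponential tilt of $\gamma$ by $I$. Part (v) follows by induction after Gram--Schmidt orthonormalization, since each new direction yields a fresh $\cN(0,1)$ outcome. We also use Gaussian and chi-square tail bounds, and the cap bound $\PP(\dotp{v,u}>\|u\|/2)\le e^{-q/8}$ for $v$ uniform on the unit sphere of $\R^q$.

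\section{Algorithms and convergence analysis}\label{sec:upper}

When $d$ is small and the oracle is exact, we solve each proximal step by the center-of-gravity method \cite{NY}. Cutting planes were used for weakly convex functions in \cite{DDLPY}, and the finite differences below follow \cite{LSV}. Algorithm~\ref{alg} is written after rescaling to $\rho=\epsilon=1$, so that $L=\sqrt N$ and $\Delta=K$.

\begin{algorithm}[ht]
\caption{Proximal center-of-gravity method}\label{alg}
Set $x=x_0$ and $L'=L+4$\;
Let $\varphi=f+\|\cdot-x\|^2$, $\Phi=\varphi+h$ and $X_0=\{u\in\BB(x,1):h(u)\le\min_{\BB(x,1)}h+2L'\}$\;
\For{$t=0,\dots,\lceil Cd\log N\rceil$}{
Let $u_t$ be the centroid of $X_t$ in its affine hull, and evaluate $\Phi(u_t)$\;
Find $g_t$ with $\Phi(u)\ge\Phi(u_t)+\dotp{g_t,u-u_t}-\frac1{32}$ for all $u\in X_0$\;
Set $X_{t+1}=\{u\in X_t:\dotp{g_t,u-u_t}\le0\}$\;}
If $\min_t\Phi(u_t)\le\psi(x)-\frac1{16}$, move $x$ to the best $u_t$ and go to line 2. Otherwise output $x$.
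\end{algorithm}

\begin{thm}[\textbf{upper bounds}]\label{thm:upper}
Suppose that $K,N\ge2$ and that Assumption~\ref{as:1} holds, together with Assumption~\ref{as:2} for the stochastic oracles. Then
\begin{align*}
T_\EF&\le CK\min\{N,d\log N\},& T_\SF&\le CKN,\\
T_\EZ&\le CdK\min\{N,d\log N\},& T_\SZ&\le CdKN.
\end{align*}
\end{thm}

\begin{proof}
For $\SF$, use Lemma~\ref{lem:tools}(i) with $\sigma=L$ and $\alpha=c\epsilon^2/(\rho\sigma^2)$, followed by Markov's inequality.

For $\SZ$, do the same for $f_\mu+h$ at accuracy $\epsilon/2$, with $\mu=\epsilon^2/(32\rho L)$ and the estimator of Lemma~\ref{lem:tools}(ii). The function $f_\mu$ is $\rho$-weakly convex and $|f_\mu-f|\le\mu L$. By strong convexity, the proximal points of the two objectives satisfy $\rho\|\bar x-\bar x'\|^2\le2\mu L$. The two envelope gradients thus differ by at most $\epsilon/2$. Both methods also apply to exact oracles.

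It remains to analyze Algorithm~\ref{alg}. The function $\varphi$ is convex, and it is $L'$-Lipschitz on $\BB(x,2)$. Hence $X_0$ contains a minimizer $u^*$ of $\Phi$ on $\BB(x,1)$, and $\Phi$ varies by at most $4L'$ on $X_0$. If some cut removes nothing, then $u_t$ is $\frac1{32}$-optimal. Otherwise Lemma~\ref{lem:tools}(iii) shows that some point of $u^*+(X_0-u^*)/(128L')$ is removed. In both cases $\min_t\Phi(u_t)\le\Phi(u^*)+\frac1{16}$.

If $x$ is not $1$-stationary, then $r=\|x-\bar x\|>\frac12$ and $\Phi(\bar x)\le\psi(x)-r^2/2$. By convexity, moving a distance $\frac12$ from $x$ toward $\bar x$ lowers $\Phi$ by at least $r/4>\frac18$. The algorithm therefore stops only at a $1$-stationary point. It moves at most $16K$ times.

In line 5, the restriction of $h$ to $X_0$ has a known subgradient at the relative interior point $u_t$. So one $\EF$ query suffices. With $\EZ$, draw $y$ uniformly from $u_t+[-\mu,\mu]^d$ and put $g_i=(\varphi(y+\tau e_i)-\varphi(y))/\tau$. Almost surely,
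\[
0\le g_i-\partial_i\varphi(y)\le\partial_i\varphi(y+\tau e_i)-\partial_i\varphi(y),
\]
and the right side has mean at most $L'\tau/\mu$. For all $u\in X_0$,
\[
\varphi(u)\ge\varphi(u_t)+\dotp{g,u-u_t}-2L'\mu\sqrt d-2\|g-\nabla\varphi(y)\|.
\]
Take $\mu$ small and then $\tau/\mu$ small. With probability at least $2/3$, every execution of line 5 then succeeds, using $d+1$ values each.
\end{proof}

\section{Hard instances and lower bounds}\label{sec:lower}

We split the variable as $x=(s,y)$. The short vector $s$ carries all of the nonconvexity. On it we build a smooth function with $M\asymp K$ basins, each of which can be left only along a hidden direction. The long vector $y$ carries $M$ convex problems, which we call \emph{locks}. The direction out of basin $j$ becomes visible only when $y$ solves lock $j$.

A lock has slope about $\sqrt N$, so multiplying it by a cutoff in $s$ would ruin the weak convexity constant. For exact oracles we instead keep all locks in one maximum and lower the inactive ones by a constant. This hides them because a random lock is nearly flat in every direction chosen independently of it.

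Maxima of random linear functions, hidden directions and a radial term that covers distant queries are standard devices \cite{NY,CDHS,DGuz}. Sequential coupling of hard subproblems on separate coordinates is used in \cite{LP,XY}. The doubling below is in the spirit of the Klee--Minty cube \cite{KM}; a different recursive construction appears in \cite{Fix2}.

\subsection{A long path on few coordinates}

We fix three functions.
\begin{itemize}
\item $S\colon\R\to\R$ is smooth and convex, with $S(t)=0$ for $t\le-1$ and $S(t)=t$ for $t\ge1$. Thus $0\le S'\le1$.
\item $\vartheta\colon\R\to[0,1]$ is smooth and nondecreasing. It equals $0$ on $(-\infty,\frac34]$ and $1$ on $[\frac78,\infty)$.
\item $H(u)=(1+\|u\|^2)/2$ for $\|u\|\le1$, and $H(u)=\|u\|$ otherwise. It is convex, $1$-Lipschitz and $1$-smooth, and $H(u)\ge\|u\|$.
\end{itemize}

Let $m\ge1$, $M=2^m$ and $s=(s_1,\dots,s_m)\in(\R^q)^m$. Take the complete binary tree with leaves $1,\dots,M$, numbered from left to right. For $j<M$, \emph{node} $j$ is the lowest common ancestor of leaves $j$ and $j+1$. Let $l(j)\in[m]$ be its height. Leaf $j$ is in its left subtree, and leaf $j+1$ is in its right subtree. Node $M-1$ has height one.

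Let $v_1,\dots,v_{M-1}$ be independent uniform unit vectors in $\R^q$. For a constant $D\ge18$, put
\[
D_l=D2^l/l^2\ge16,\qquad b_0=0,\qquad b_l=2b_{l-1}+4D_l .
\]
For node $j$ of height $l$, define the following functions of the block $u=s_l$:
\begin{align*}
Z_j&=4\big(D_l-H(u-D_lv_j)\big)-2H(u)-2,\\
\theta_j&=\vartheta\big(1-\|u-D_lv_j\|/D_l\big),\\
\beta_j&=S(Z_j+52)-S(Z_j)\in[0,52].
\end{align*}
The function $Z_j$ is concave and $6$-Lipschitz, and $Z_j(0)=-3$. Furthermore,
\begin{equation}\label{eq:Z}
Z_j(u)\le4\dotp{v_j,u}-2\|u\|-2,\qquad\text{and}\qquad\theta_j(u)>0\ \Longrightarrow\ Z_j(u)\ge D_l/2-2>1 .
\end{equation}
The first claim uses $H(u-D_lv_j)\ge D_l-\dotp{v_j,u}$. The second uses $\|u-D_lv_j\|\le D_l/4$.

Set $A=0$ at each leaf. At node $j$ of height $l$, whose children carry $A_{\rm left}$ and $A_{\rm right}$, set
\begin{equation}\label{eq:A}
A_j=S(Z_j)+(1-\theta_j)A_{\rm left}+\theta_j(A_{\rm right}+b_{l-1}).
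\end{equation}
By induction, $A_j$ depends only on $s_1,\dots,s_l$, and $0\le A_j\le b_l$.

The weight $\Theta_j(s)$ of leaf $j$ is a product along the path from the root. It has a factor $\theta_i$ for a right turn at node $i$, and a factor $1-\theta_i$ for a left turn. Thus $\sum_j\Theta_j=1$. Finally, put
\[
\phi(s)=\sum_{l=1}^mH(s_l)-A_{\rm root}(s),\qquad\Gamma(s)=\sum_{j<M}\vartheta(\Theta_j(s))\,\beta_j(s_{l(j)}).
\]
The function $\phi$ has a basin for each leaf. Subtracting the bounded function $\Gamma$ gives every basin but the last an exit. The next lemma is proved in the appendix.

\begin{lem}[regularity]\label{lem:reg}
With constants that do not depend on $D$, $m$ or $q$:
\begin{itemize}
\item[\textnormal{(i)}] $\phi$ is $C$-smooth and $Cm^3$-Lipschitz, with $\phi(0)\le m/2$ and $\phi\ge-7D2^m$.
\item[\textnormal{(ii)}] Each $\Theta_j$ is $C$-smooth, and $\|\nabla\Theta_j\|\le C/D$.
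\item[\textnormal{(iii)}] $\Gamma$ is $C$-smooth and $C$-Lipschitz, $0\le\Gamma\le52$, and $\|\nabla\Gamma-\sum_j\vartheta(\Theta_j)\nabla\beta_j\|\le C/D$.
\end{itemize}
\end{lem}

\begin{lem}[location of small gradients]\label{lem:path}
Let $D$ be a sufficiently large absolute constant. Suppose that $\|\nabla\phi(s)-\chi\nabla\Gamma(s)\|\le\frac14$ for some $\chi\in[0,1]$. Then $\Theta_j(s)=1$ for some leaf $j$. If also $\chi\ge\frac34$, then $\|s_1-D_1v_{M-1}\|<1$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:reg}(iii), the vector $P=\nabla\phi-\chi\sum_i\vartheta(\Theta_i)\nabla\beta_i$ has norm less than $\frac12$ at $s$. We walk down from the root and maintain the following property. At each node $i$ already passed, $\theta_i$ is constant near $s$; it equals $1$ if we turned right and $0$ if we turned left.

Suppose that we have reached node $j$ of height $l$, and write $u=s_l$. Near $s$, the difference $A_{\rm root}-A_j$ depends only on the blocks above $l$. Leaves that are not below node $j$ have weight zero. Since leaf $i$ lies below node $i$, only the term $i=j$ of the sum in $P$ can act on block $l$. This block of $P$ is therefore
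\[
P_l=\nabla H(u)-\lambda\nabla Z_j(u)-\nu\nabla\theta_j(u),
\]
where $\nu=A_{\rm right}+b_{l-1}-A_{\rm left}\ge0$ and
\[
\lambda=(1-\chi_j)S'(Z_j)+\chi_jS'(Z_j+52)\in[0,1],\qquad\chi_j=\chi\,\vartheta(\Theta_j(s)).
\]

If $\|u-D_lv_j\|<1$, then $\theta_j=1$ near $s$, and we turn right.

Otherwise $e=\nabla H(u-D_lv_j)$ is a unit vector. We have $-\nabla Z_j=4e+2\nabla H(u)$, and $-\nabla\theta_j$ is a nonnegative multiple of $e$. Hence
\[
\tfrac12>\dotp{P_l,e}\ge4\lambda-(1+2\lambda),
\]
so $\lambda<\frac34$. This forces $Z_j(u)<1$. By \eqref{eq:Z}, $\theta_j=0$ near $s$, and we turn left. In this case concavity gives $\dotp{\nabla Z_j(u),u}\le Z_j(u)-Z_j(0)<4$. If $\|u\|\ge1$, it follows that $\|u\|/2>\dotp{P_l,u}\ge\|u\|-4$. Thus $\|u\|<8$, and so $Z_j(u)\ge-51$ and $S'(Z_j+52)=1$. Consequently, $\chi_j\le\lambda<\frac34$ at every left turn.

The walk ends at a leaf $j$ with $\Theta_j(s)=1$. If $j<M$, it turned left at node $j$, so $\chi=\chi_j<\frac34$. If $j=M$, it turned right at node $M-1$, which gives the second claim.
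\end{proof}

\subsection{The locks and the hard functions}

Let $y\in\R^p$, and let $n\ge3$ be an integer. The locks are indexed by $j\in[M]$. They are independent of each other and of the vectors $v_i$. Lock $j$ has a \emph{key} $w_j\sim\cN(0,I_p/p)$.

\paragraph{Exact locks.}
For $\EF$ and $\EZ$, draw independent vectors $a_{j,i}\sim\cN(0,\frac npI_p)$, $i\in[n]$. Put
\[
w_j=-\frac1n\sum_ia_{j,i},\qquad g_j(y)=\max_{i\in[n]}\Big\{\dotp{a_{j,i},y}+\frac i{100n}\Big\}\ge-\dotp{w_j,y},
\]
\[
W(s,y)=\max\Big\{-\tfrac{15}{16},\ \|y\|-3,\ \max_{j\in[M]}\big[g_j(y)+\Theta_j(s)-1\big]\Big\}.
\]

\paragraph{Noisy locks.}
For $\SF$ and $\SZ$, draw the keys directly. For a constant $R\ge4$, put
\[
V(y)=R^2H(y/R)-\tfrac12(R^2+1),\qquad\Pi(y)=\big(1-\vartheta(\|y\|/R)\big)y,
\]
\[
W(s,y)=V(y)-\sum_{j\in[M]}\vartheta(\Theta_j(s))\dotp{w_j,\Pi(y)}.
\]
Here $V(y)=(\|y\|^2-1)/2$ for $\|y\|\le R$. Also $\Pi(y)=y$ for $\|y\|\le3$, and $\Pi(y)=0$ for $\|y\|\ge7R/8$.

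\paragraph{The objective.}
Let $\smax(a,b)=a+\frac1{16}S(16(b-a))$. This function is convex and nondecreasing in both arguments, and $\smax(a+t,b+t)=\smax(a,b)+t$. It is within $\frac1{16}$ of $\max\{a,b\}$, and equals it when $|a-b|\ge\frac1{16}$. With $\kappa=1/832$, define in both cases
\begin{equation}\label{eq:f}
U(s)=-\tfrac34-\kappa\Gamma(s)\in\big[-\tfrac{13}{16},-\tfrac34\big],\qquad f(s,y)=\kappa\phi(s)+\smax\big(W(s,y),U(s)\big).
\end{equation}
In the noisy case a sample is $\xi=(z_1,\dots,z_M)$, with independent $z_j\sim\cN(0,\frac npI_p)$. We set $G=\nabla F$, where
\[
F(s,y,\xi)=f(s,y)+\sum_{j\in[M]}\vartheta(\Theta_j(s))\dotp{z_j,\Pi(y)}\,\mathbf 1\{\|z_j\|\le2\sqrt n\}.
\]
By symmetry, $\EE F=f$ and $\EE G=\nabla f$.

Call the instance \emph{good} if $0.98\le\|w_j\|^2\le1.02$ for all $j$. In the exact case, require also that
\[
\|a_{j,i}\|\le2\sqrt n\quad\text{and}\quad\dotp{a_{j',i},w_j}\le0.05-\mathbf 1\{j=j'\}\qquad\text{for all }i,j,j'.
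\]

\begin{lem}\label{lem:good}
The instance fails to be good with probability at most $CM^2ne^{-cp/n}$ in the exact case, and at most $2Me^{-cp}$ in the noisy case.
\end{lem}

The proof is in the appendix.

\begin{lem}[properties of good instances]\label{lem:inst}
There are absolute constants $R$, $D$ and $\rho_0\ge1$ such that every good instance has the following properties, with $\epsilon_0=\kappa/8$.
\begin{itemize}
\item[\textnormal{(i)}] The function $f+\frac{\rho_0}2\|s\|^2$ is convex, $f$ is $C(m^3+\sqrt n)$-Lipschitz, and $f(0)-\inf f\le C2^m$. In the noisy case, $f$ is $\rho_0$-smooth and every $F(\cdot,\xi)$ is $C(m^3+\sqrt n)$-Lipschitz.
\item[\textnormal{(ii)}] If $\dist(0,\partial f(s,y))\le\epsilon_0$, then $\|s_1-D_1v_{M-1}\|<1$.
\end{itemize}
\end{lem}

\begin{proof}
We first check three properties of $W$.
\begin{itemize}
\item[(a)] $W+C\|s\|^2$ is convex. The function $W$ is $(C/D)$-Lipschitz in $s$ and $C\sqrt n$-Lipschitz in $y$.
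\item[(b)] $W(s,y)\ge\|y\|-3$.
\item[(c)] If $\Theta_j(s)=1$, then $W(s,w_j)\le-\frac{15}{16}$.
\end{itemize}
In the exact case, (a) holds for each piece of the maximum by Lemma~\ref{lem:reg}(ii), and (b) is immediate. For (c), every piece $g_{j'}(w_j)+\Theta_{j'}(s)-1$ is at most $-0.94$.

In the noisy case, at most one term of the sum in $W$ is nonzero near any point. The first two derivatives of $\Pi$ are bounded by $C$ and $C/R$. Fix $R$ so large that $\nabla^2_{yy}W\succeq I/2$ for $\|y\|<R$. The other Hessian blocks are bounded there, and $W=V$ for $\|y\|\ge7R/8$. A Schur complement gives the convexity in (a), and Lemma~\ref{lem:reg}(ii) gives the Lipschitz bound in $s$. In fact $W$ is $C$-Lipschitz and $C$-smooth. For $r=\|y\|\le R$, (b) follows from $(r^2-1)/2-1.1r\ge r-3$. It persists for $r>R$, where $W=V$ has slope $R$. In (c), $W(s,w_j)=-(1+\|w_j\|^2)/2\le-0.99$.

Now fix $D$ so large that Lemma~\ref{lem:path} applies and $W$ is $(\kappa/8)$-Lipschitz in $s$.

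(i) The function $\smax(W,U)+C\|s\|^2=\smax(W+C\|s\|^2,U+C\|s\|^2)$ is convex for large $C$. The remaining claims follow from (a), Lemma~\ref{lem:reg} and the bounds $U\ge-1$ and $W(0,0)\le1$.

(ii) By the chain rule, every subgradient of $f$ at $(s,y)$ has the form
\[
\big(\kappa\nabla\phi-\kappa\chi\nabla\Gamma+(1-\chi)\zeta_s,\ (1-\chi)\zeta_y\big),\qquad\chi=S'(16(U-W)),\quad(\zeta_s,\zeta_y)\in\partial W.
\]
Suppose that its norm is at most $\kappa/8$. Since $\|\zeta_s\|\le\kappa/8$, we get $\|\nabla\phi-\chi\nabla\Gamma\|\le\frac14$. Lemma~\ref{lem:path} gives a leaf $j$ with $\Theta_j(s)=1$. It remains to show that $\chi\ge\frac34$.

If $\chi<1$, then $W>U-\frac1{16}\ge-\frac78$. Convexity in $y$, together with (b) and (c), gives
\[
\|\zeta_y\|(\|y\|+1.1)\ge\dotp{\zeta_y,y-w_j}\ge W(s,y)+\tfrac{15}{16}\ge\max\big\{\tfrac1{16},\|y\|-\tfrac{33}{16}\big\}.
\]
Hence $\|\zeta_y\|\ge1/52$, and $1-\chi\le52\epsilon_0<\frac14$.
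\end{proof}

\subsection{The cost of one lock}

In this subsection we consider one lock and drop its index. A point $y$ \emph{opens} the lock if $\|y\|\le3$ and $\dotp{w,y}\ge\frac18$. To each oracle we attach a \emph{lock oracle}, which answers a query $y$ as follows.
\begin{itemize}
\item $\EZ$: it returns $g(y)$ and the least index attaining the maximum.
\item $\EF$: among the indices not returned before, if any, it takes the least maximizer $i$ of $\dotp{a_i,y}+i/(100n)$. It returns $i$ and $a_i$.
\item $\SZ$: for the requested label $\iota$, it returns $\dotp{z^\iota-w,y}$.
\item $\SF$: for the requested label $\iota$, it returns $z^\iota-w$.
\end{itemize}

The $\EZ$ case of the next lemma is a lower bound for one convex problem. The idea of proving such a bound through the squared posterior mean of a sum of random slopes is due to \cite{ZZ}. We give a complete proof of the version needed here.

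\begin{lem}[one lock]\label{lem:lock}
In the exact case, assume that $n\le p$. For a small absolute constant $c_1$, let $t_0$ be the integer part of
\[
c_1n\quad(\EF\text{ and }\SF),\qquad c_1np/\log n\quad(\EZ),\qquad c_1np\quad(\SZ).
\]
Let $y_1,\dots,y_{t_0}$ be chosen adaptively from the answers of the lock oracle. The probability that one of them opens the lock is at most $\frac1{20}+t_0e^{-cp}$.
\end{lem}

\begin{proof}
We may assume that the strategy is deterministic. Let $\mathcal F_t$ be generated by the first $t$ answers, and put $\bar w_t=\EE[w\mid\mathcal F_t]$. We will show that
\begin{equation}\label{eq:two}
\EE\|\bar w_{t_0}\|^2\le8c_1,\qquad\PP\big(\dotp{w-\bar w_t,y}\ge\tfrac1{16}\,\big|\,\mathcal F_t\big)\le e^{-cp}\quad\text{for }\|y\|\le3 .
\end{equation}
This suffices. By Doob's inequality, $\max_{t\le t_0}\|\bar w_t\|>\frac1{48}$ has probability at most $48^2\cdot8c_1\le\frac1{20}$. If $\|\bar w_t\|\le\frac1{48}$ and $y_{t+1}$ opens the lock, then $\dotp{w-\bar w_t,y_{t+1}}\ge\frac1{16}$.

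\emph{Exact locks.} Write $a_i=\sqrt{n/p}\,\gamma_i$. Then $\gamma=(\gamma_1,\dots,\gamma_n)$ is standard Gaussian in $\R^{np}$, and $w=-(np)^{-1/2}\sum_i\gamma_i$.

Fix $t$ and a sequence $\mathbf i\in[n]^t$, with distinct entries in the case of $\EF$. In the \emph{forced run} for $\mathbf i$, the $k$th answer reports the index $i_k$ and the value or slope of that piece, whether or not the piece is maximal. This run makes $r$ adaptive linear measurements of $\gamma$, where $r=t$ for $\EZ$ and $r=tp$ for $\EF$. Each measurement involves one block $\gamma_i$. Hence the projection $P_{\mathbf i}$ of Lemma~\ref{lem:tools}(v) is block diagonal.

Let $\mathcal E_{\mathbf i}$ be the event that the true run returns the indices $\mathbf i$. Equivalently, every index in the forced run is the correct one. On this event the two runs coincide. Given the forced answers, $\mathcal E_{\mathbf i}$ is a list of comparisons between single pieces and known numbers. It is thus a product of convex sets, one for each block. Let $\pi_{\mathbf i}$ be its conditional probability.

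On $\mathcal E_{\mathbf i}$, the law of $\gamma$ given $\mathcal F_t$ is therefore $\cN(P_{\mathbf i}\gamma,I-P_{\mathbf i})$ conditioned on this product. Lemma~\ref{lem:tools}(iv) gives the second part of \eqref{eq:two}. The blocks are also conditionally independent. With $\mu_i=\EE[\gamma_i\mid\mathcal F_t]$, this gives $\EE\dotp{\mu_i,\mu_{i'}}=\EE\dotp{\gamma_i,\gamma_{i'}}=0$ for $i\ne i'$. Hence
\begin{equation}\label{eq:orth}
\EE\|\bar w_t\|^2=\frac1{np}\EE\|\mu\|^2,\qquad\mu=(\mu_1,\dots,\mu_n).
\end{equation}

Suppose that a standard Gaussian vector, conditioned on an event of probability $\pi$, has mean $\nu$. Jensen's inequality gives $e^{\|\nu\|^2}\le e^{\|\nu\|^2/2}/\pi$. Writing $\mathbf I$ for the true index sequence, we obtain
\[
\|\mu\|^2\le\|P_{\mathbf I}\gamma\|^2+2\log(1/\pi_{\mathbf I}).
\]
Summing over the at most $n^t$ sequences gives
\[
\EE e^{\|P_{\mathbf I}\gamma\|^2/4}\le n^t2^{r/2},\qquad\EE\frac1{\pi_{\mathbf I}}=\sum_{\mathbf i}\EE\frac{\mathbf 1_{\mathcal E_{\mathbf i}}}{\pi_{\mathbf i}}\le n^t .
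\]
By Jensen's inequality again, $\EE\|\mu\|^2\le6t\log n+2r$. This is at most $8t\log n$ for $\EZ$, and at most $8tp$ for $\EF$. With \eqref{eq:orth}, it proves the first part of \eqref{eq:two}.

\emph{Noisy locks.} An $\SF$ answer consists of $p$ answers of type $\SZ$, so it is enough to treat $\SZ$. Orthonormalize the queries made to each sample. A query in the span of the earlier ones gives no information. Given $w$ and the past, a new unit direction $u$ yields an outcome with law $\cN(-\dotp{w,u},n/p)$. The posterior of $w$ is therefore Gaussian, with covariance $\Sigma\preceq I/p$. This gives the second part of \eqref{eq:two}. Each increment of the martingale $\bar w_t$ has conditional second moment
\[
\frac{\|\Sigma u\|^2}{\dotp{u,\Sigma u}+n/p}\le\frac1{np},
\]
which gives the first part.
\end{proof}

The proof also shows that, for $\EF$, the slopes not yet returned have a conditional joint density. Their pieces therefore almost surely do not tie at a query $y\ne0$. At $y=0$ the offsets separate them. Thus, almost surely,
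\begin{equation}\label{eq:germ}
\text{near each queried point, $g$ is the maximum of the pieces returned so far.}
\end{equation}

\subsection{First- and zeroth-order lower bounds}

For $k<M$, call a point $(s,y)$ \emph{$k$-blind} if $\dotp{v_j,s_{l(j)}}\le\|s_{l(j)}\|/2$ for all nodes $j\ge k$. In the exact case, require also that $\dotp{a_{j,i},y}\le\|y\|/100$ for all $j>k$ and all $i$. Let $\mathcal D_k$ consist of $v_1,\dots,v_{k-1}$ and all data of locks $1,\dots,k-1$, including their noise vectors.

Define $\phi^k$ and $\Theta^k_j$ by replacing $S(Z_i)$ and $\theta_i$ by zero for all $i\ge k$. Using these weights, define $W^k$ by deleting the locks $j>k$ from $W$. Likewise, define $U^k$ by deleting the terms $j\ge k$ from $\Gamma$. The functions $\phi^k$, $\Theta_j^k$ and $U^k$ depend only on $\mathcal D_k$.

\begin{lem}[one lock at a time]\label{lem:local}
Consider a good instance and a $k$-blind point $x=(s,y)$ such that $y$ does not open lock $k$. In a neighborhood of $x$,
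\begin{equation}\label{eq:local}
f=\begin{cases}\kappa\phi^k+W^k&\text{if }\Theta_k^k(s)\ge\frac12,\\[2pt]\kappa\phi^k+\smax(W^k,U^k)&\text{if }\Theta_k^k(s)<\frac12.\end{cases}
\end{equation}
Hence the oracle's answer at $x$ is almost surely computed by a fixed rule from $\mathcal D_k$ and the answers of the oracle of lock $k$, with one new call at $y$. For $\EF$ the rule gives all of $\partial f(x)$. In the noisy case, we assume here that the requested sample has $\|z_j\|\le2\sqrt n$ for all $j$.
\end{lem}

\begin{proof}
By \eqref{eq:Z}, $Z_i\le-2$ at $s$ for all $i\ge k$. So $S(Z_i)$ and $\theta_i$ vanish near $s$, and there $\phi=\phi^k$ and $\Theta_j=\Theta_j^k$. A leaf $j>k$ is in the right subtree of node $j-1\ge k$, so $\Theta_j=0$ near $s$.

This gives $W=W^k$ near $x$ in the noisy case. In the exact case the same holds, because for $j>k$,
\[
g_j(y)+\Theta_j(s)-1\le\frac{\|y\|+1}{100}-1<\max\big\{-\tfrac{15}{16},\|y\|-3\big\}.
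\]

If $\Theta_k(s)<\frac12$, then $\vartheta(\Theta_k)=0$ near $s$, and so $U=U^k$ there.

Suppose that $\Theta_k(s)\ge\frac12$. If $W(x)\le-\frac58$, then $\|y\|\le3$ by property (b). In both constructions we then have $W(x)\ge-\frac12-\max\{\dotp{w_k,y},0\}$, so $y$ would open lock $k$. Therefore $W(x)>-\frac58>U(s)+\frac1{16}$, and $\smax(W,U)=W$ near $x$. This proves \eqref{eq:local}.

In the exact case, \eqref{eq:local} involves lock $k$ only through $g_k$. For $\EF$ we use \eqref{eq:germ}. In the noisy case, the first line of \eqref{eq:local} gives
\[
F=\kappa\phi^k+V(y)+\vartheta(\Theta^k_k)\dotp{z_k-w_k,\Pi(y)}
\]
near $x$, and $\Pi(y)$ is a known multiple of $y$. In the second line, $F$ near $x$ is determined by $\mathcal D_k$.
\end{proof}

We can now prove the main result. Let $k(Q)\le d$ be the number of diagonal entries of $Q$ that equal one.

\begin{thm}[\textbf{lower bounds}]\label{thm:lower}
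There are absolute constants $c,C_0>0$ such that the following holds. If
\begin{equation}\label{eq:regime}
K\ge C_0,\qquad N\ge C_0\log^6K,\qquad k(Q)\ge C_0\Lambda^2,
\end{equation}
then
\[
T_\EF\ge cKN_*,\qquad T_\EZ\ge\frac{c\,dKN_*}{\log N_*},\qquad T_\SF\ge cKN,\qquad T_\SZ\ge c\,dKN .
\]
These bounds hold already for $h=0$ and for the weaker goal \eqref{eq:near}. The bound for $\EF$ holds even if the whole subdifferential is returned. The stochastic bounds hold even if $f$ is $\rho$-smooth.
\end{thm}

\begin{proof}
\emph{Parameters.} Fix a small constant $c_2$, and then take $C_0$ large. Put
\[
m=\lfloor\log_2(c_2K)\rfloor,\qquad q=\lceil32\Lambda\rceil,\qquad p=d-mq.
\]
Let $n=\lfloor c_2N_*\rfloor$ in the exact case and $n=\lfloor c_2N\rfloor$ in the noisy case. By \eqref{eq:regime}, $mq\le k(Q)/2$, so $p\ge d/2$. We place $s$ on coordinates where $Q$ equals one. In the exact case, $p/n\ge\Lambda/(2c_2)$.

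Take $x_0=0$ and $h=0$, and rescale $f$ to
\[
x\mapsto\frac{\rho_0\epsilon^2}{\rho\epsilon_0^2}\,f\Big(\frac{\rho\epsilon_0}{\rho_0\epsilon}x\Big).
\]
Rescale $F$ in the same way. By Lemma~\ref{lem:inst}(i), a good instance becomes $(\rho,Q)$-weakly convex, and $\rho$-smooth in the noisy case. Its gap is at most $C2^m\epsilon^2/\rho\le\Delta$. Its Lipschitz constant is at most $C\epsilon(m^3+\sqrt n)\le L$.

We continue in the unscaled variables. By Lemma~\ref{lem:inst}(ii), an output that satisfies \eqref{eq:near} on a good instance has $\|s_1-D_1v_{M-1}\|<2$. Then $\dotp{v_{M-1},s_1}>\|s_1\|/2$, so the output is not $k$-blind for any $k<M$.

Let $t_0$ be as in Lemma~\ref{lem:lock}. Consider an algorithm with $T$ queries, where $T+1\le(M-1)t_0/2$. We fix its random seed and treat its output as query $T+1$. We may assume that its labels lie in $[T+1]$. Each of $T+1$, $t_0$ and $Mn$ is at most $e^\Lambda$.

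\emph{An auxiliary run.} We run the algorithm in stages, starting with stage $1$. In stage $k<M$, we first test whether the current query opens lock $k$.
\begin{itemize}
\item If it does, stage $k$ ends, and the same query is passed to stage $k+1$.
\item If it does not, we answer it by the rule of Lemma~\ref{lem:local}, whether or not the hypotheses of that lemma hold.
\end{itemize}
The run stops on reaching stage $M$, or after $T+1$ answers. Everything that happens before stage $k+1$ is determined by $\mathcal D_k$ and the data of lock $k$.

\emph{Stage $M$ is rarely reached.} Call a stage short if it ends with an opening after fewer than $t_0$ answers. Given $\mathcal D_k$, the queries of stage $k$ form an adaptive strategy against the oracle of lock $k$, and this lock is independent of $\mathcal D_k$. By Lemma~\ref{lem:lock}, stage $k$ is short with probability at most $\frac1{10}$. To reach stage $M$, at least $(M-1)/2$ stages must be short. By Markov's inequality, this has probability at most $\frac15$.

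\emph{The queries are blind.} Consider the event that query $t$ is answered in stage $k$. This event, and the query on it, are independent of $(v_j)_{j\ge k}$ and of the locks $j>k$. So the probability that some query is answered in a stage $k$ without being $k$-blind is at most
\[
(T+1)\big(Me^{-q/8}+Mne^{-p/(20000n)}\big)\le\tfrac1{100}.
\]
The second term is present only in the exact case.

\emph{Conclusion.} By Lemma~\ref{lem:good}, the instance is good with probability at least $0.99$. In the noisy case, some vector $z_j^\iota$ with $\iota\le T+1$ has norm above $2\sqrt n$ with probability at most $(T+1)Me^{-cp}\le\frac1{100}$.

Suppose that the instance is good, no such noise vector occurs, stage $M$ is not reached, and all answered queries are blind. By Lemma~\ref{lem:local} and induction, the auxiliary run is the true run. The output is then $k$-blind for some $k<M$, so it fails.

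Averaging over the seed, the probability that the instance is good and the algorithm succeeds is at most $0.22$. An algorithm that succeeds with probability $2/3$ on every instance would make it at least $0.66$. Hence $T_{\mathrm O}+1>(M-1)t_0/2$, which gives the four bounds.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the following.

\begin{cor}\label{cor:main}
Under \eqref{eq:regime}, we have $T_\SF=\Theta(KN)$ and $T_\SZ=\Theta(dKN)$. Up to factors $O(\Lambda^2)$, the complexity $T_\EF$ equals $K\min\{d,N\}$, and $T_\EZ$ equals $dK\min\{d,N\}$. If also $d\ge N\Lambda$, then $T_\EF=\Theta(KN)$ and $c\,dKN/\log N\le T_\EZ\le C\,dKN$.
\end{cor}

\begin{rem}
Fix $\rho$, $L$ and $\Delta$, and let $Q=I$. For small $\epsilon$, condition \eqref{eq:regime} holds whenever $d\ge C\log^2(1/\epsilon)$. Some restriction of this type is needed: in fixed dimension, with the other parameters fixed, the dependence on the gap is only polylogarithmic \cite{LW}. We do not claim that the powers of the logarithms in \eqref{eq:regime} are sharp.
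\end{rem}

The instances also give bounds for general Lipschitz functions. A point $x$ is \emph{$(\delta,\epsilon)$-Goldstein stationary} if some convex combination of subgradients at points of $\BB(x,\delta)$ has norm at most $\epsilon$.

\begin{cor}
Consider finding such a point, with probability $2/3$, for an $L$-Lipschitz function on $\R^d$ with gap at most $\Delta$. In each part, assume \eqref{eq:regime} with $Q=I$, with the stated value of $K$, and with a larger absolute constant.
\begin{itemize}
\item[\textnormal{(i)}] With $K=\Delta/(\delta\epsilon)$, the oracle $\SZ$ requires $\Omega(d\Delta L^2/(\delta\epsilon^3))$ queries.
\item[\textnormal{(ii)}] With $K=\Delta/(\delta L)$ and $d\ge N\Lambda$, the oracle $\EZ$ requires $\Omega(d\Delta L/(\delta\epsilon^2\log N))$ queries.
\end{itemize}
\end{cor}

\begin{proof}
(i) Take $\rho=\epsilon/\delta$. A Goldstein stationary point of a $\rho$-smooth function has $\|\nabla f(x)\|\le2\epsilon$. Apply Theorem~\ref{thm:lower} at accuracy $2\epsilon$.

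(ii) Take $\rho=\epsilon^2/(L\delta)$. Let $x$ be Goldstein stationary for a $\rho$-weakly convex $f$, and put $r=\|x-\bar x\|$. Strong convexity and the averaged subgradient inequalities give
\[
f(x)-\tfrac32\rho r^2\ge f(\bar x)\ge f(x)-2L\delta-\epsilon r-\rho r^2-\rho\delta^2 .
\]
Thus $\frac12(\rho r)^2\le\epsilon\rho r+3\epsilon^2$, so $\rho r\le4\epsilon$. Apply Theorem~\ref{thm:lower} at accuracy $8\epsilon$.
\end{proof}

Part (i) matches the upper bound of \cite{KS}. Part (ii) improves the exact-value bound $\Omega(d\Delta/(\delta\epsilon))$ of \cite{XY}, but it remains a factor of about $L/\epsilon$ below that upper bound.

\section{Conclusion}\label{sec:concl}

Under condition \eqref{eq:regime}, we determined the query complexity of weakly convex optimization up to constants for stochastic oracles, and up to logarithmic factors for exact oracles. In the worst case, what a method learns during one proximal step saves at most logarithmic factors on the later ones. This holds even when only polylogarithmically many known coordinates are nonconvex. Larger gains from adaptive metrics must therefore come from further structure in the problem. The logarithmic factors for exact oracles, and dimensions below $\Lambda^2$, are not settled here.

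\begin{thebibliography}{99}\small
\bibitem{Arj} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem{BL} H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{CDHS} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{DDLPY} D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. \emph{NeurIPS}, 2022.
\bibitem{DG} D. Davis and B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. \emph{SIAM J. Optim.}, 29, 2019.
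\bibitem{DGuz} J. Diakonikolas and C. Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem{Gru} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.
\bibitem{Ker} P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.
\bibitem{KM} V. Klee and G. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, 1972.
\bibitem{KS} G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{LSV} Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. \emph{COLT}, 2018.
\bibitem{LP} J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.
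\bibitem{LW} K. Liu and Q. Wu. Large initial gaps in weakly convex optimization. arXiv:2612.06342.
\bibitem{NTM} P. Nazari, D. A. Tarzanagh and G. Michailidis. Adaptive first- and zeroth-order methods for weakly convex stochastic optimization problems. arXiv:2005.09261.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Sha} O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{XY} Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
\bibitem{Ball} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.
\bibitem{ZZ} H. Zhang et al. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. Preprint, 2026. (Cited from memory; no proof here depends on it.)
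\bibitem{Fix1} Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
\bibitem{Fix2} Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
\end{thebibliography}

\begin{center}{\Large\textsc{Appendix}}\end{center}

\subsubsection*{Proof of Lemma~\ref{lem:reg}}
\begin{proof}
The recursion for $b_l$ gives $b_l=4D2^l\sum_{k\le l}k^{-2}\le7D2^l$. This proves the bounds on the values of $\phi$. It also shows that $b_{l-1}/D_l\le4l^2$.

Let node $j$ have height $l$. The function $\theta_j$ varies only where $D_l/8\le\|u-D_lv_j\|\le D_l/4$. Hence $\|\nabla\theta_j\|\le C/D_l$ and $\|\nabla^2\theta_j\|\le C/D_l^2$. The functions $S(Z_j)$ and $\beta_j$ are $C$-Lipschitz and $C$-smooth, and they depend only on $s_l$.

(i) Let $L_l$ be the largest Lipschitz constant of a function $A_j$ of height $l$. By \eqref{eq:A},
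\[
L_l\le L_{l-1}+C+Cb_{l-1}/D_l\le L_{l-1}+Cl^2,
\]
so $L_l\le Cl^3$. Fix a unit vector $e=(e_1,\dots,e_m)$. Let $J_l$ be the essential supremum of $|\partial_e^2A_j|$ over all points and all nodes of height $l$. Differentiating \eqref{eq:A} twice gives
\[
J_l\le J_{l-1}+C\|e_l\|^2+CL_{l-1}/D_l+Cb_{l-1}/D_l^2\le J_{l-1}+C\|e_l\|^2+Cl^52^{-l}.
\]
Summing over $l$ gives $J_m\le C$. The function $\sum_lH(s_l)$ is $1$-smooth and $\sqrt m$-Lipschitz, which completes (i).

(ii) The weight $\Theta_j$ is a product of factors with values in $[0,1]$, one for each height. Its first two derivatives are bounded by $C\sum_lD_l^{-1}$ and $C(\sum_lD_l^{-1})^2$. Also $\sum_lD_l^{-1}\le6/D$.

(iii) The closed sets $\{\Theta_j\ge\frac34\}$ are disjoint. So at most one term of $\Gamma$ is nonzero near any point. The claims follow from (ii) and the product rule.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:good}}
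\begin{proof}
By the chi-square tail bound, each condition on a norm fails with probability at most $2e^{-cp}$. This settles the noisy case.

In the exact case, consider the vectors $a_{j',i}$ for $j'\ne j$, and the vectors $a_{j,i}+w_j$. Each is a centered Gaussian vector, independent of $w_j$, with covariance at most $\frac npI$. Given $w_j$ with $\|w_j\|^2\le1.02$, its inner product with $w_j$ exceeds $0.03$ with probability at most $e^{-cp/n}$. When none of these events occurs and $\|w_j\|^2\ge0.98$, we also have $\dotp{a_{j,i},w_j}\le-0.95$. A union bound finishes the proof.
\end{proof}

\end{document}
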